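# The capacity of two Markovian road sections in tandem: a $c^{-4/7}$ law for a quadratic bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Guerouahane, Aissani, Farhi and Bouallouche-Medjkoune couple two state dependent road sections through traffic demand and supply, and compute their throughput from a fixed-point equation. We ask how much traffic the coupled system itself can carry. We assume exponential service, quadratic fundamental diagrams and a downstream bottleneck of maximal flow $Q$ holding $c$ cars, and we let both sections grow in proportion. We prove that the largest stationary throughput is $Q\,(1-(K_*+o(1))c^{-4/7})$, with an explicit constant $K_*$. At slightly larger arrival rates, the throughput collapses to $(2+o(1))Q/\ln c$. The threshold is the point where the mean times to break down and to recover have the same exponential order, and we determine both orders. Finally, we show that the solution of the fixed-point equation saturates asymptotically at about $0.648\,Q$, so that it misses both the capacity and the collapse.

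**Keywords:** traffic flow modeling, state dependent queues, capacity drop, metastability.

## 1. Introduction

A congested road discharges fewer cars than it does at its critical density. Its maximal flow therefore need not be sustainable: a random fluctuation may congest the road, and the queue that forms upstream may then keep it congested. The sustainable flow depends on how often such breakdowns occur and on how long they last.

Guerouahane et al. [1] describe a system that contains this mechanism. A *constrained* section feeds a *closed* section. The flow between them is the smaller of the upstream demand and the downstream supply, and the closed section discharges according to its full fundamental diagram. Their analysis feeds section 2 with a Poisson stream and solves section 1 with the state of section 2 frozen.

This decomposition removes an exact cancellation. When section 2 is congested but not full, and a queue waits upstream, its inflow and outflow rates are equal. Its occupancy then performs an unbiased random walk.

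In this article we keep the cancellation and study the Markov chain defined by the flows of [1]. Let $Q_1>Q_2$ be the maximal flows of the two quadratic diagrams, and let the sections hold $c_1$ and $c_2$ cars, with $c_1/c_2\to\kappa\in(0,\infty)$. We prove that, as $c_2\to\infty$, the largest stationary throughput is
$$
Q_2\left(1-(K_*+o(1))\,c_2^{-4/7}\right),\qquad K_*=\Big[3\kappa\big(1+\sqrt{1-Q_2/Q_1}\,\big)\Big]^{2/7}. \tag{1}
$$
Beyond the corresponding arrival rate, the throughput is asymptotic to $2Q_2/\ln c_2$.

Section 2 discusses related work, and Section 3 recalls the model of [1]. Section 4 defines the Markov chain, states the results and compares them with the fixed-point equation. Section 5 concludes. The theorems are proved in the appendices.

## 2. Literature review

The $M/G/c/c$ state dependent queue was developed for pedestrians and vehicles in [2, 3]. Networks of finite queues are usually evaluated by decomposition, as in [4, 5]. Demand and supply functions come from the cell transmission model and the Godunov scheme [6, 7]. They were combined with state dependent queues in [1], and in [8] for triangular diagrams, where a fall of the throughput under overload is observed numerically in a decomposed model. Jabari and Liu [9] obtain the fluid limit of a stochastic Godunov scheme. Jin and Amin [10] bound the throughput of two fluid links whose capacity is switched by an external Markov chain.

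Traffic breakdown is treated in [11, 12] as the passage of a one-dimensional cluster size over a potential barrier. Nagel, Kayatz and Wagner [13] discuss the balance between breakdown and recovery rates, and measure both by simulation in a car-following model. We use the same balance. Bistability caused by slowdown is studied for many-server queues in [14]. To our knowledge, neither the threshold (1) nor the lifetimes behind it have been obtained for sections coupled by demand and supply.

Several ingredients of our analysis are classical. Escape barriers near a saddle-node bifurcation scale with the power $3/2$ [15]. Test functions of the form "exponential times eigenfunction" are standard for modulated fluid queues [16]. The cost of keeping $\int W^2$ small, for a Brownian motion $W$, goes back to Cameron and Martin [17]. Combining slightly shifted solutions of a Hamilton–Jacobi inequality to handle a boundary is an idea of Dupuis, Sezer and Wang [18]. The proofs below are self-contained.

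## 3. Review of the state dependent road sections

### 3.1. Demand and supply

Section $i$ holds at most $c_i$ cars, and its critical occupancy is $s_i=(c_i+1)/2$. With $j$ cars, its flow is
$$
q_i(j)=Q_i\left(1-\frac{(j-s_i)^2}{s_i^2}\right).
$$
Its demand is $q_i(\min(j,s_i))$ and its supply is $q_i(\max(j,s_i))$. We choose the time unit so that $Q_2=1$, and we write $c,s,q$ for $c_2,s_2,q_2$.

### 3.2. The fixed-point equation

If the closed section 2 is fed by a Poisson stream of rate $\theta$, its stationary law is
$$P_n(\theta)\propto\prod_{j=1}^n\frac{\theta}{q(j)}.$$
Let $\Theta_n$ be the throughput of the birth–death queue on $\{0,\dots,c_1\}$ with arrival rate $\lambda$, whose service rate is the minimum of the demand of section 1 and the supply of section 2 frozen at occupancy $n$. The flow $\hat\theta$ predicted in [1] is the unique solution of
$$
\hat\theta=h(\hat\theta),\qquad h(\theta)=\sum_{n=0}^{c}P_n(\theta)\,\Theta_n. \tag{2}
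$$
We average over all $n\ge0$, as in [8]. The sum printed in [1] starts at $n=1$, which does not affect the limit found below.

## 4. Two road sections in tandem

### 4.1. The model

Put $\Delta(m)=q_1(\min(m,s_1))$, and $\Sigma(n)=q(\max(n,s))$ for $n<c$. A full section accepts no car, so we put $\Sigma(c)=0$. The occupancies $(m,n)$ of the two sections form a Markov chain with the following transitions.

| Event | New state | Rate |
|---|---|---|
| arrival | $(m+1,n)$ | $\lambda\,\mathbf 1_{\{m<c_1\}}$ |
| transfer | $(m-1,n+1)$ | $\mu(m,n)=\min(\Delta(m),\Sigma(n))$ |
| exit | $(m,n-1)$ | $q(n)$ |

Let $\pi$ be its stationary law. The throughput is
$$
\theta(\lambda)=\lambda\,\pi(m<c_1)=\mathbb E_\pi\, q(n).
$$

**Standing assumptions.** The flow $Q_1>1$ is fixed, $c\to\infty$, and $c_1/c\to\kappa\in(0,\infty)$.

Let $m_*$ be the least $m$ with $\Delta(m)\ge1$. The room available for a queue in section 1 is
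$$
b=c_1-m_*\sim\frac{c_1}{2}\left(1+\sqrt{1-1/Q_1}\right).
$$
We call the system *jammed* in $J=\{m=c_1\}$ and *clear* in $C=\{m<m_*\}$. The hitting time of a set $S$ is denoted by $T_S$. We write $y_\pm=\max(\pm y,0)$.

### 4.2. Breakdown and recovery times

For $\lambda=1-\varepsilon$, define
$$
A=\frac43\,s\,\varepsilon^{3/2},\qquad B=\frac{b}{s^2\varepsilon^2}.
$$

**Theorem 4.1.** *Fix $a\in(0,1/12)$ and suppose that $s^{-2/3+a}\le\varepsilon\le s^{-1/2-a}$. Then*
$$
\ln\mathbb E_{(0,0)}T_J\sim A,\qquad \ln\mathbb E_\xi T_C\sim B\quad\text{uniformly in }\xi\in J.
$$
*Moreover,*
$$
\ln\pi(J)=-(A-B)_++o(A+B),\qquad \ln\pi(C)\le-(B-A)_++o(A+B).
$$

*Proof.* See Appendices A and B.

The two exponents can be understood informally as follows. The exit rate exceeds $\lambda$ exactly when $|n-s|<s\sqrt\varepsilon$, and $A$ is asymptotically the sum of $\ln(q(n)/\lambda)$ over this interval. This is the barrier of a single closed section. The theorem shows that the upstream queue offers no cheaper way across it.

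Once a queue has formed, the occupancy $n$ has no drift for $s<n<c$. To empty the queue, this random walk must stay within distance of order $s\sqrt\varepsilon$ of $s$ for a time of order $b/\varepsilon$. The cost of that confinement is $B$, and its constant comes from the ground state of the harmonic oscillator.

### 4.3. The stationary throughput

The exponents $A$ and $B$ are equal at
$$
\varepsilon_*=\left(\frac{3b}{4s^3}\right)^{2/7}\sim K_*\,c^{-4/7},
$$
where both are of order $c^{1/7}$. Let $\theta_\infty$ be the throughput of the birth–death chain with birth rates $\Sigma(n)$ and death rates $q(n)$. This chain describes section 2 behind a permanent queue.

**Theorem 4.2.** *Fix $\eta\in(0,1)$. There is $k>0$ such that the following hold for large $c$.*

1. *If $\lambda\le1-(1+\eta)\varepsilon_*$, then $\lambda(1-e^{-kc^{1/7}})\le\theta(\lambda)\le\lambda$.*
2. *If $\lambda\ge1-(1-\eta)\varepsilon_*$, then $|\theta(\lambda)-\theta_\infty|\le e^{-kc^{1/7}}$.*

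*Furthermore,*
$$
\theta_\infty=\frac{2+O(c^{-1/3})}{1+\frac12+\dots+\frac1c},\qquad \sup_{\lambda>0}\theta(\lambda)=1-(1+o(1))\,\varepsilon_* .
$$

*Proof.* See Appendix C.

The collapse thus occurs strictly below the maximal flow of the bottleneck. Since $K_*$ increases with $\kappa$ and with $Q_1$, more upstream storage or a larger upstream maximal flow *lowers* the capacity for large $c$.

**Remark.** The collapse disappears under overload if, instead, $Q_1<1$ and $\lambda>Q_1$ are fixed. Let $\pi_1,\pi_2$ be the marginals of $\pi$. Balancing the flows between adjacent levels gives
$$
\pi_2(n+1)q(n+1)\le\pi_2(n)\min(Q_1,\Sigma(n)),\qquad Q_1\pi_1(m+1)\ge\lambda\pi_1(m).
$$
So $\pi_2q$ decays geometrically where $q\ge(1+Q_1)/2$, and is nonincreasing for $n\ge s$. Hence $\pi(n\ge s)\to0$. The second inequality gives $\pi(m\ge s_1)\to1$. Therefore $\theta=\mathbb E_\pi\mu\to Q_1$. Slowing the upstream section raises the limiting throughput from $0$ to $Q_1$.

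### 4.4. Comparison with the fixed-point equation

Let $y_0\approx0.2032$ be the root of $\ln y+2(1-y)=0$ in $(0,1/2)$, and put $\theta_0=4y_0(1-y_0)\approx0.648$.

**Theorem 4.3.** *For fixed $\lambda>0$, the solution of (2) converges to $\min(\lambda,\theta_0)$.*

*Proof.* See Appendix D.

The limits given by Theorems 4.2 and 4.3 compare as follows.

| Fixed arrival rate | Fixed-point equation | Markov chain |
|---|---|---|
| $\lambda\le\theta_0$ | $\lambda$ | $\lambda$ |
| $\theta_0<\lambda<1$ | $\theta_0$ | $\lambda$ |
| $\lambda\ge1$ | $\theta_0$ | $0$, like $2/\ln c$ |

These statements concern long sections. In the example of [1], $c_1=c_2=18$ and $Q_1=2Q_2$, so that $A=B\approx2$ at $\varepsilon_*$. We make no claim of numerical accuracy at that size.

## 5. Conclusion and future work

For exponential service, quadratic diagrams and long sections, the tandem with a downstream bottleneck has a sharp capacity. It lies below the bottleneck flow by a relative amount $K_*c^{-4/7}$, and the throughput beyond it is of order $1/\ln c$. Both effects come from the equality of supply and outflow in a congested closed section.

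Our proofs do not cover general service times, triangular diagrams or more than two sections. The width of the transition, shown here to be $o(c^{-4/7})$, also remains to be determined.

## Appendix A. Preliminary lemmas

**Lemma A.1.** *Two copies of the chain with arrival rates $\lambda\le\lambda'$ and coordinatewise ordered initial states can be coupled so that they remain ordered.*

*Proof.* Let $(m,n)\le(m',n')$. Perform each type of event simultaneously at the smaller of its two rates, and in one copy alone at the remaining rate.

If $m=m'$, the lower copy has no lone arrival, and the upper copy has no lone transfer, because $\mu$ is nonincreasing in $n$. If $n=n'$, there is no lone exit, and the lower copy has no lone transfer, because $\mu$ is nondecreasing in $m$. No other event can break the order. ∎

In the rest of Appendices A and B, $\varepsilon$ is as in Theorem 4.1 and $s$ is large. The letter $k$ denotes positive constants independent of $s$, which may change from line to line. Put
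$$
w=s\sqrt\varepsilon,\qquad M=\varepsilon w,\qquad \ell=\lceil s^{2/3}\rceil .
$$
Then $A=4M/3$ and $B=b/(\varepsilon w^2)$, and
$$
\ln s\ll M\ll s^{1/3},\qquad \ln s\ll B\ll s^{1/3},\qquad s^{1/2}\ll 1/\varepsilon\ll\ell\ll w\ll s. \tag{3}
$$
In particular, powers of $s$ are both $e^{o(A)}$ and $e^{o(B)}$. We use the coordinates
$$
x=\frac{n-s}{w},\qquad u=\frac{m-m_*}{w},\qquad v=u+x.
$$
Thus $q=1-\varepsilon x^2$, and $\Sigma=1-\varepsilon x_+^2$ for $n<c$. A transfer leaves $v$ unchanged.

For a function $f$ on $\mathbb Z^2$, let $D_af,D_tf,D_ef$ be its increments under an arrival, a transfer and an exit. Put $\bar Lf=\lambda D_af+\Sigma D_tf+qD_ef$. The generator of the chain is
$$
Lf=\bar Lf-(\Sigma-\mu)D_tf-\lambda\mathbf 1_JD_af. \tag{4}
$$
Here $\Sigma-\mu\ge0$, with equality outside $C$.

The next lemma allows us to disregard the set $Z=\{m\le m_*-3\ell\}$.

**Lemma A.2.** *From any state, the mean time to reach $\{m\ge m_*-\ell\}$ is $O(s^{4/3})$. For $j=1,2$, from a state with $m\ge m_*-j\ell$, the probability of reaching $\{m\le m_*-(j+1)\ell\}$ by time $t$ is at most $(1+t)e^{-ks^{1/3}}$.*

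*Proof.* Since $Q_1>1$, the slope of $\Delta$ on $[0,m_*]$ is at least $k/s$. Hence $\rho=\Delta(m_*-\ell)/\lambda\le1-ks^{-1/3}$. For $m\le m_*-\ell$ we have $Lm\ge\lambda(1-\rho)$, which proves the first claim.

The function $f=\rho^{\min(m-m_*+(j+1)\ell,\ \ell)}$ satisfies $Lf\le\rho^\ell$ everywhere. It equals $\rho^\ell$ initially and is at least $1$ on the target. Dynkin's formula gives the second claim. ∎

**Lemma A.3.** *Let $U\ge0$ satisfy $LU\ge s^{-2}U$ outside $S\cup Z$. Start the chain at a state $\xi$ with $m\ge m_*-2\ell$, and suppose that $U\le\bar U$ up to and including time $T_{S\cup Z}$. Then*
$$
\mathbb P_\xi(T_S\le s^4<T_Z)\ge U(\xi)/\bar U-e^{-ks^{1/3}}.
$$

*Proof.* The process $e^{-t/s^2}U$, stopped at $T_{S\cup Z}$, is a submartingale. Hence
$$U(\xi)\le\bar U\big(\mathbb P_\xi(T_{S\cup Z}\le s^4)+e^{-s^2}\big).$$
Now apply Lemma A.2. ∎

The last two lemmas supply the test functions for breakdown and for recovery.

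**Lemma A.4.** *Let $\Psi(v,x)$ be a fixed function with bounded Lipschitz gradient $(p,d)=(\partial_v\Psi,\partial_x\Psi)$. Uniformly over states with $n<c$,*
$$
\bar Le^{M\Psi}=\varepsilon^2e^{M\Psi}\big[H_x(p,d)+o(1)(1+x^2)\big],
$$
*where*
$$
H_x(p,d)=p^2+pd+d^2-(1-x^2)p+x_-^2d.
$$

*Proof.* The three events change $M\Psi$ by $\varepsilon p$, $\varepsilon d$ and $-\varepsilon(p+d)$, with errors $O(\varepsilon/w)=O(\varepsilon^2/M)$. Their rates in $\bar L$ are $1-\varepsilon$, $1-\varepsilon x_+^2$ and $1-\varepsilon x^2$. Expand the exponentials to second order. ∎

On a bounded region of the $(v,x)$ plane, the lemma applies to every $C^2$ function.

**Lemma A.5.** *Fix $g\in(1/2,2)$ with $g\ne1$. Put $\sigma=\operatorname{sign}(g-1)$ and $\gamma=g/(\varepsilon w^2)$. There is a function $\Phi$, depending only on $g$, with $|\Phi|\le2$ and $\Phi\ge1/2$ on $(-\infty,0]$, such that $f=e^{-\gamma(m-m_*)}\Phi(x)$ satisfies*
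$$
\sigma\bar Lf\ge kw^{-2}e^{-\gamma(m-m_*)}
$$
*at every state. If $g<1$, then $\inf\Phi>0$. If $g>1$, then $D_tf<0$ wherever $f>0$ and $x\ge1/2$.*

*Proof.* The function $\Gamma(x)=e^{-\sqrt g\,x^2/2}$ satisfies $\Gamma''+g(1-x^2)\Gamma=(g-\sqrt g)\Gamma$. For $x\ge0$ put $\Phi=\Gamma-\sigma\alpha(1+e^{-x})$, with $\alpha>0$ small. Then $\sigma\Phi'(0)=\alpha$, and
$$
\sigma\big[\Phi''+g(1-x^2)\Phi\big]=|g-\sqrt g|\,\Gamma+\alpha\big[g(x^2-1)(1+e^{-x})-e^{-x}\big]. \tag{5}
$$
The last bracket tends to infinity with $x$. For small $\alpha$, (5) is therefore bounded below by a positive constant on $[0,\infty)$.

Extend $\Phi$ smoothly to $(-\infty,0]$ with values in $[1/2,2]$, with $\sigma\Phi'>0$, and with $\Phi'$ proportional to $x^{-2}$ for $x\le-1$. The first three derivatives of $\Phi$ are bounded, and so is $x^2\Phi''$. Since $\gamma w=g/M\to0$, Taylor's formula gives, uniformly,
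$$
w^2e^{\gamma(m-m_*)}\bar Lf=\Phi''+g(1-x_+^2)\Phi+Mx_-^2\Phi'+o(1). \tag{6}
$$
This also holds at $n=c$. There, replacing the transfer rate $q(c)=O(1/s)$ by $0$ changes the left side by $O(w/s)$.

By (5) and continuity, $\sigma[\Phi''+g(1-x_+^2)\Phi]\ge k$ on some interval $[-x_0,\infty)$ with $x_0>0$. The term $\sigma Mx_-^2\Phi'$ is nonnegative everywhere. For $x\le-x_0$ it is at least $kM$, and it dominates the other terms of (6). This proves the inequality.

If $g<1$, then $\Phi\ge\alpha$. If $g>1$, $x\ge1/2$ and $\Phi(x)>0$, then $\Gamma>\alpha(1+e^{-x})$, so
$$
\Phi'(x)\le-\tfrac12\Gamma+\alpha e^{-x}\le-\tfrac\alpha2(1-e^{-1/2}).
$$
Finally, $wD_tf=e^{-\gamma(m-m_*)}(\Phi'(x)+o(1))$. ∎

## Appendix B. Proof of Theorem 4.1

Fix a small $\eta>0$. Below, $K$ denotes constants independent of $\eta$ and $s$, while $k$ may depend on $\eta$. Define the decreasing sets
$$
F=\{u\le2\eta,\ x\le-1+\eta\},\qquad G=\{m<m_*,\ x\le1/2\}\subset C.
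$$
We prove four estimates:
$$
\min_{\xi\in F}\mathbb E_\xi T_J\ge e^{(1-K\eta)A}, \tag{7}
$$
$$
\max_\xi\mathbb E_\xi T_J\le e^{(1+K\eta)A}, \tag{8}
$$
$$
\min_{\xi\in J}\mathbb E_\xi\int_0^{T_C}\mathbf 1_J\,dt\ge e^{(1-K\eta)B}, \tag{9}
$$
$$
\max_\xi\mathbb E_\xi(T_C+T_F)\le e^{(1+K\eta)B}. \tag{10}
$$

### Step 1. Lower bound on the breakdown time

Let $\Omega$ be the set of states outside $Z$ with $x>-3$ and $v<1-\eta$. It does not meet $J$ or $\{n=c\}$. Since $\ell=o(w)$, its points lie within $o(1)$ of the compact triangle
$$\mathcal T=\{-3\le x\le v\le1-\eta\}.$$
Put
$$
\Psi_1=v-\frac{v^3}{3},\qquad \Psi_2=v-\frac{v_+^3}{3}+\frac{x_-^3}{3}.
$$
Then $\Psi_2-\Psi_1=(x_-^3-v_-^3)/3$, and
$$
H_x(\nabla\Psi_1)=(1-v^2)(x^2-v^2),\qquad H_x(\nabla\Psi_2)=(1-v_+^2)(x_+^2-v_+^2).
$$
With $\beta=1-\eta$, we also have
$$
H_x(\beta p,\beta d)\le\beta H_x(p,d)-\tfrac34\beta\eta\,p^2.
$$
Hence $H_x(\beta\nabla\Psi_2)<0$ throughout $\mathcal T$. At a point of $\mathcal T$ where $\Psi_2\le\Psi_1$, either $x=v\le0$ or $0\le x\le v$. At such a point $H_x(\beta\nabla\Psi_1)<0$, unless $v=x=-1$.

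Let $N=\{|v+1|<\eta,\ |x+1|<\eta\}$, whose states all belong to $F$. By compactness, there are $\delta\in(0,\eta)$ and $k>0$ such that, for large $s$:

- $H_x(\beta\nabla\Psi_2)\le-k$ on $\Omega$;
- $H_x(\beta\nabla\Psi_1)\le-k$ at the states of $\Omega\setminus N$ where $\Psi_2-\Psi_1\le2\delta$.

Set $V_1=e^{\beta M(\Psi_1+\delta)}$, $V_2=e^{\beta M\Psi_2}$ and $V=V_1+V_2$. On $\Omega\setminus N$, Lemma A.4 and (4) give the following alternatives.

- Since $D_tV_1=0$, we have $LV_1\le-k\varepsilon^2V_1$ unless $\Psi_2-\Psi_1>2\delta$. In that case $V_1\le e^{-\beta\delta M}V_2$.
- We have $LV_2\le-k\varepsilon^2V_2$ unless $m<m_*$. In that case $v<x$, so $\Psi_2\le\Psi_1$ and $V_2\le e^{-\beta\delta M}V_1$.

On all of $\Omega$ we have $|LV_i|\le KV_i$, and $e^{-\beta\delta M}=o(\varepsilon^2)$ by (3). Therefore
$$
LV\le-k\varepsilon^2V\quad\text{on }\Omega\setminus N. \tag{11}
$$

On $N$, and at the greatest element $\xi_F$ of $F$, we have $V\le e^{-(2/3-K\eta)M}$. If the chain leaves $\Omega$ without entering $Z$, it does so at $v=1-\eta+o(1)$, where $\Psi_1\ge2/3-\eta$, or at $x=-3+o(1)$, where $\Psi_2\ge5$. In both cases
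$$
V\ge e^{(2/3-K\eta)M}. \tag{12}
$$
Dynkin's formula and Lemma A.2 now give
$$
\mathbb P_{\xi_F}(T_{\Omega^c}\le t)\le(1+t)\big(e^{-(4/3-K\eta)M}+e^{-ks^{1/3}}\big).
$$
This proves (7) at $\xi_F$, and Lemma A.1 extends it to all of $F$.

We record one more consequence. Start at the greatest element of $G$, where $V\le e^{(11/24+K\eta)M}$. By (11), $e^{k\varepsilon^2t}V$ is a supermartingale up to $\tau=T_{F\cup\Omega^c}$. Since $V\ge e^{-M}$ on $\Omega$, we have $\mathbb P(\tau>s^4)\to0$. Since $11/24<2/3$, the probability of stopping at a state satisfying (12) tends to $0$. So does $\mathbb P(T_Z\le s^4)$. With Lemma A.1, this gives
$$
\min_{\xi\in G}\mathbb P_\xi(T_F\le s^4)\to1. \tag{13}
$$

### Step 2. Upper bound on the breakdown time

We lead the chain to $J$ through the increasing sets
$$
S_1=J\cup\{m\ge m_*-2\ell,\ x\ge-1-\eta\},\qquad S_2=J\cup\{m>m_*-3\ell,\ x\ge1+\eta\}.
$$

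*(a) Reaching $S_1$.* First wait until $m\ge m_*-\ell$. As long as $x<-1-\eta$ and $m<c_1$, we have $L(m+n)=\varepsilon(x^2-1)\ge2\eta\varepsilon$. One of these two conditions therefore fails after a mean time $O(s/\varepsilon)$. By Lemma A.2, from any state, $S_1$ is reached by time $s^4$ with probability $1-o(1)$.

*(b) From $S_1$ to $S_2$.* Put
$$
\psi(v)=(1-v^2)_++2\eta,\qquad \omega(u)=\min(3,\,6u_+/\eta),\qquad \Psi=\int_0^v\psi-\int_0^{v-x}\omega .
$$
The gradient of $\Psi$ is $(\psi-\omega,\omega)$. With $r=\psi-1+x^2$ and $r'=\psi-1+x_+^2$, we find
$$
H_x(\nabla\Psi)=\psi r+\omega(\omega-r').
$$
Let $S=J\cup\{x\ge1+\eta\}$. Outside $S\cup Z$ we have $u\ge-\eta/2$ and $r'\le\psi+3\eta\le\min(3\psi,2)$. There are two cases.

- If $|u|\le\eta/2$, then $r\ge\eta+(x^2-1)_+$, because $\psi$ is 2-Lipschitz. Since $r'\le\min(r,3\psi)$, we get $H_x\ge\psi r-(r'_+)^2/4\ge\psi r/4$.
- If $u\ge\eta/2$, then $\omega=3$, and $H_x\ge-\frac14+2\eta x^2+3$.

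In both cases $H_x\ge k(1+x^2)$. The function $U=e^{M\Psi}$ has $D_tU=0$ on $C$, so Lemma A.4 and (4) give $LU\ge k\varepsilon^2U\ge s^{-2}U$ outside $S\cup Z$.

For fixed $x$, $\Psi$ decreases in $u$ when $u\ge\eta/2$. Hence, up to and including time $T_S$,
$$\Psi\le\int_0^{1+2\eta}\psi\le\frac23+K\eta.$$
At the least element of $\{m\ge m_*-2\ell,\ x\ge-1-\eta\}$, we have $\Psi\ge-2/3-K\eta$. Lemmas A.3 and A.1, together with (3), give
$$
\min_{\xi\in S_1}\mathbb P_\xi(T_{S_2}\le s^4)\ge e^{-(1+K\eta)A}.
$$

*(c) From $S_2$ to $J$.* Start in $S_2\setminus J$, and let $\tau$ be the first time that $m=c_1$ or $x\le1+\eta/2$. Put $\rho=1-\eta\varepsilon$. Before $\tau$,
$$
\mu\le\Sigma\le\lambda-\eta\varepsilon\le\lambda\rho .
$$
Thus $Lm\ge\eta\varepsilon$, and $Lm=\lambda$ when $n=c$. It follows that $\mathbb E\tau=O(s/\varepsilon)$, and that the mean time spent at $n=c$ before $\tau$ is at most $c_1/\lambda$.

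Let $R(m)=\sum_{j>m}\rho^{(j-m_*)_+}$. Before $\tau$ we have $LR\le\mu-\Sigma$. Indeed, $LR=\mu-\lambda$ if $m<m_*$, and otherwise $LR=\rho^{m-m_*}(\mu-\lambda\rho)\le0=\mu-\Sigma$. Also $Ln=\mu-\Sigma-q(c)\mathbf 1_{\{n=c\}}$. Hence
$$
L(n-R)\ge-q(c)\mathbf 1_{\{n=c\}}.
$$
Initially $R\le3\ell+1/(\eta\varepsilon)=o(w)$, and $q(c)c_1=O(1)$. Dynkin's formula gives
$$
s+(1+\eta-o(1))w\le\mathbb E\,n_\tau\le s+(1+\eta/2)w+s\,\mathbb P(m_\tau=c_1).
$$
So $\mathbb P(m_\tau=c_1)\ge\eta w/(3s)$. Since $\mathbb P(\tau>s^4)=O(s^{-2})$, we obtain $\mathbb P(T_J\le s^4)\ge1/s$.

By (a)–(c), from every state the chain hits $J$ within time $3s^4$ with probability at least $e^{-(1+K\eta)A}$. Repeated trials prove (8).

### Step 3. Lower bound on the time spent jammed

Take $f$ from Lemma A.5 with $g=1-\eta$. Since $\gamma b=gB$, we have $f\le2e^{-gB}$ on $J$, while $f\ge\inf\Phi>0$ on $C$. Outside $C$, (4) gives
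$$
Lf\le\lambda(1-e^{-\gamma})f\,\mathbf 1_J\le2e^{-gB}\mathbf 1_J.
$$
For $\xi\in J$, Dynkin's formula at $T_C$ yields
$$
\inf\Phi\le2e^{-gB}\Big(1+\mathbb E_\xi\int_0^{T_C}\mathbf 1_J\,dt\Big).
$$
This proves (9).

### Step 4. Upper bound on the recovery time

For $n>s$ we have $\mu\le q$, so $L(c-n)^2\ge q(n)\ge1/s$. The set $\{n\le s\}$ is therefore reached from any state in mean time $O(s^3)$.

Take $f$ from Lemma A.5 with $g=1+\eta$, and put $U=f_+$. We claim that $LU\ge s^{-2}U$ outside $G$. This is clear where $f\le0$. Where $f>0$, we have $D_af<0$, and $D_tf<0$ on $C\setminus G$. So (4) gives
$$
LU\ge Lf\ge\bar Lf\ge s^{-2}U .
$$

At $\xi=(c_1,\lfloor s\rfloor)$ we have $U\ge e^{-gB}/2$. Up to time $T_Z$ we have $U\le2e^{3\gamma\ell}\le3$. By Lemmas A.3 and A.1 and by (3), from any state with $n\le s$, the set $G$ is reached by time $s^4$ with probability at least $e^{-gB}/7$.

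Combine this with (13). From every state, the chain visits both $G\subset C$ and $F$ within time $3s^4$ with probability at least $e^{-gB}/8$. Repeated trials prove (10).

### Step 5. The stationary law

Let $X,Y$ be disjoint nonempty sets of states. Cut the trajectory at its alternating visits to $X$ and $Y$. Time in $X$ is spent only on the passages from $X$ to $Y$. By the ergodic theorem, there are laws $\nu$ on $X$ and $\nu'$ on $Y$ such that
$$
\pi(X)=\frac{\mathbb E_\nu\int_0^{T_Y}\mathbf 1_X\,dt}{\mathbb E_\nu T_Y+\mathbb E_{\nu'}T_X}.
$$
Take $(X,Y)=(J,F)$, $(J,C)$ and $(C,J)$ in turn. Up to errors $K\eta(A+B)$, the estimates (7)–(10) give
$$
\ln\pi(J)\le B-A,\qquad \ln\pi(J)\ge B-\max(A,B),\qquad \ln\pi(C)\le A-B.
$$
Both logarithms are also at most $0$. The claims on the mean times follow directly from (7)–(10), because $(0,0)\in F$. Since $\eta$ is arbitrary, the theorem is proved. ∎

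## Appendix C. Proof of Theorem 4.2

**1. The two phases.** For fixed $t>0$, the value $\varepsilon=t\varepsilon_*$ satisfies the hypothesis of Theorem 4.1 with $a=1/20$. At this value $A=t^{3/2}A_*$ and $B=t^{-2}A_*$, where $A_*$ is of order $c^{1/7}$. Hence
$$
\pi(J)\le e^{-kc^{1/7}}\ \text{ at } t=1+\eta,\qquad \pi(C)\le e^{-kc^{1/7}}\ \text{ at } t=1-\eta .
$$
By Lemma A.1, $\pi(J)$ is nondecreasing in $\lambda$ and $\pi(C)$ is nonincreasing. The two bounds therefore extend to the ranges of $\lambda$ in parts 1 and 2, respectively. This proves part 1.

**2. The jammed throughput.** The birth–death chain defining $\theta_\infty$ has stationary weights
$$
W(n)=\frac1{q(n)}\quad(n\ge s),\qquad W(n)=\prod_{n<j<s}q(j)\quad(n<s).
$$
They are nondecreasing in $n$. Define $\varphi(n)$, up to a constant, by
$$
W(n)\Sigma(n)\big(\varphi(n+1)-\varphi(n)\big)=\sum_{j\le n}W(j)\big(q(j)-\theta_\infty\big),\qquad 0\le n<c.
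$$
Then $\bar L\varphi=q-\theta_\infty$ and $\Sigma\,|D_t\varphi|\le c$. Identity (4) holds for every $\lambda$, and $\mathbb E_\pi L\varphi=0$. Therefore
$$
|\theta(\lambda)-\theta_\infty|=\big|\mathbb E_\pi[(\Sigma-\mu)D_t\varphi]\big|\le c\,\pi(C).
$$
This proves part 2, after decreasing $k$.

**3. The value of $\theta_\infty$.** For $n<s$ we have $W(n)\le\exp\big(-(s-n-1)_+^3/(3s^2)\big)$, so these weights sum to $O(s^{2/3})$. The others sum to
$$
\frac s2\sum_{s\le n\le c}\Big(\frac1n+\frac1{c+1-n}\Big)=\frac s2\sum_{j=1}^c\frac1j+O(1).
$$
Also $\sum_nW(n)q(n)=s+O(s^{2/3})$. Dividing gives the stated formula.

In particular $\theta_\infty\to0$. Parts 1 and 2 and the bound $\theta\le\lambda$ now give
$$1-(1+\eta+o(1))\varepsilon_*\le\sup_\lambda\theta(\lambda)\le1-(1-\eta)\varepsilon_*$$
for every fixed $\eta$ and large $c$. This completes the proof. ∎

## Appendix D. Proof of Theorem 4.3

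The throughput $\Theta_n$ is nonincreasing in $n$, and the law $P(\theta)$ increases stochastically with $\theta$. So $h$ is nonincreasing, as observed in [1].

For $n>s$ we have $\Theta_n\le q(n)$. For $n\le s$, the service rate equals $1$ on $\{m_*,\dots,c_1\}$, so the blocking probability is at most $(\sum_{j=0}^b\lambda^{-j})^{-1}$. Since also $\Theta_n\le\min(\lambda,1)$, we get $\Theta_n\to\min(\lambda,1)$ for these $n$.

Fix $\theta=4y(1-y)$ with $0<y<1/2$. By Stirling's formula, uniformly in $n$,
$$
\frac1{2s}\ln\frac{P_n(\theta)}{P_0(\theta)}=I\Big(\frac n{2s}\Big)+o(1),\qquad I(z)=\int_0^z\ln\frac{\theta}{4t(1-t)}\,dt.
$$
The only local maxima of $I$ on $[0,1]$ are $y$ and $1$, and
$$
I(1)-I(y)=\ln y+2(1-y).
$$
This difference increases on $(0,1/2)$ and vanishes at $y_0$. Under $P(\theta)$, the ratio $n/(2s)$ therefore concentrates at $y$ if $\theta<\theta_0$, and at $1$ if $\theta>\theta_0$.

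Consequently $h(\theta)\to\min(\lambda,1)$ for $0<\theta<\theta_0$, and $h(\theta)\to0$ for $\theta_0<\theta<1$. Since $h$ is nonincreasing, its fixed point converges to $\min(\lambda,\theta_0)$. ∎

## References

[1] N. Guerouahane, D. Aissani, N. Farhi, L. Bouallouche-Medjkoune, $M/G/c/c$ state dependent queuing model for a road traffic system of two sections in tandem, arXiv:1706.00962 (2017).

[2] J. Y. Cheah, J. M. Smith, Generalized $M/G/C/C$ state dependent queueing models and pedestrian traffic flows, *Queueing Systems* 15 (1994).

[3] R. Jain, J. M. Smith, Modeling vehicular traffic flow using $M/G/C/C$ state dependent queueing models, *Transportation Science* 31 (1997).

[4] F. R. B. Cruz, J. M. Smith, Approximate analysis of $M/G/c/c$ state-dependent queueing networks, *Computers & Operations Research* 34 (2007).

[5] C. Osorio, C. Wang, On the analytical approximation of joint aggregate queue-length distributions for traffic networks: a stationary finite capacity Markovian network approach, *Transportation Research B* 95 (2017).

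[6] C. F. Daganzo, The cell transmission model, *Transportation Research B* 28 (1994).

[7] J.-P. Lebacque, The Godunov scheme and what it means for first order traffic flow models, *Proc. 13th International Symposium on Transportation and Traffic Theory* (1996).

[8] N. Guerrouahane, D. Aissani, L. Bouallouche-Medjkoune, N. Farhi, $M/g/c/c$ state dependent queueing model for road traffic simulation, arXiv:1612.09532 (2016).

[9] S. E. Jabari, H. X. Liu, A stochastic model of traffic flow: theoretical foundations, *Transportation Research B* 46 (2012).

[10] L. Jin, S. Amin, Analyzing a tandem fluid queueing model with stochastic capacity and spillback, arXiv:1905.02100 (2019).

[11] R. Kühne, R. Mahnke, I. Lubashevsky, J. Kaupužs, Probabilistic description of traffic breakdowns, arXiv:cond-mat/0111191 (2001).

[12] B. S. Kerner, S. L. Klenov, Probabilistic breakdown phenomenon at on-ramp bottlenecks in three-phase traffic theory, arXiv:cond-mat/0502281 (2005).

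[13] K. Nagel, C. Kayatz, P. Wagner, Breakdown and recovery in traffic flow models, arXiv:cond-mat/0112116 (2001).

[14] J. Selen, I. Adan, V. Kulkarni, J. van Leeuwaarden, The snowball effect of customer slowdown in critical many-server systems, arXiv:1502.02856 (2015).

[15] J. Kurkijärvi, Intrinsic fluctuations in a superconducting ring closed with a Josephson junction, *Physical Review B* 6 (1972).

[16] D. Anick, D. Mitra, M. M. Sondhi, Stochastic theory of a data-handling system with multiple sources, *Bell System Technical Journal* 61 (1982).

[17] R. H. Cameron, W. T. Martin, The Wiener measure of Hilbert neighborhoods in the space of real continuous functions, *Journal of Mathematics and Physics* 23 (1944).

[18] P. Dupuis, A. D. Sezer, H. Wang, Dynamic importance sampling for queueing networks, *Annals of Applied Probability* 17 (2007).
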